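# How many jump processes does a Sibuya copula need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofert and Vrins suggest extending their default model by a sum of jump processes with name-specific scaling coefficients. We determine how far this extension reaches for $d\ge3$ names, independent triggers, constant non-negative coefficients, and $m$ increasing jump processes with independent increments and no fixed jump times. Neither stationarity nor particular margins are assumed. With independent jump processes, every Marshall–Olkin copula can be approximated arbitrarily well if and only if $m\ge\binom d{\lfloor d/2\rfloor}$. For fixed $r\ge2$ and $m\le\frac12\binom dr$, the best uniform error for the exchangeable Marshall–Olkin copula whose shocks hit exactly $r$ names is of exact order $\sqrt{d/(d+m)}$. With dependent jump processes, the threshold is $d-1$, and below it the error for $r=2$ is of exact order $(d-1-m)/d$. Finally, for exchangeable Marshall–Olkin portfolios, $m$ jump processes reduce the worst relative error in first-to-default intensities, compared with a single one, by at most a factor of four and an additive term $m/d$.

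**Keywords.** Sibuya copulas, Marshall–Olkin copulas, Lévy-frailty copulas, factor models, jump processes, lower bounds.

**MSC2020.** 62H05, 60E05, 60G51, 91G40, 05D05.

## 1 Introduction

A *Sibuya copula*, in the sense of Hofert and Vrins (2013), is the survival copula of $d$ default times whose integrated intensities consist of an individual deterministic part and a common jump process. These copulas are explicit, easy to sample, and range from independence to comonotonicity. In Section 5 of the arXiv version, Hofert and Vrins observe that tractability is retained if several jump processes are used and each name scales them by its own coefficients. The aim of this article is to find out how many jump processes such a model needs in order to reproduce a given dependence structure.

The natural benchmark is the class of Marshall and Olkin (1967), with one shock for every group of names. One Lévy subordinator acting equally on all names produces the extendible members of this class, see Mai and Scherer (2009) and Mai (2010); Mai, Schenk and Scherer (2016) treat the non-stationary analogue. At the other end, Sun, Mendoza-Arriaga and Linetsky (2017) represent Marshall–Olkin laws by $d$-dimensional subordinators. They propose linear combinations of a few independent subordinators as a parsimonious parameterization; see also Brigo, Mai and Scherer (2013) and Gueye and Quintos (2025). We know of no earlier lower bound on the number of processes in these factor models that grows with $d$.

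We show that $\binom d{\lfloor d/2\rfloor}$ independent jump processes are necessary and sufficient to approximate all Marshall–Olkin copulas arbitrarily well when $d\ge3$. The obstruction is a working example which we follow throughout: the exchangeable copula in which every shock hits exactly $r$ names. For fixed $r\ge2$ and $m\le\frac12\binom dr$, we determine its distance from the models with $m$ independent processes up to a constant factor. Already for $r=2$, a small error $\varepsilon\ge d^{-1/2}$ requires of the order of $d/\varepsilon^2$ processes, many more than there are names.

The rate $d/\varepsilon^2$ is familiar from the approximation of graph cuts by sparse graphs, see Alon (1997), Andoni et al. (2016), and Chen, Shi and Trevisan (2020). Those results count edges, which here correspond to single shocks. They do not bound the number of jump processes. One process has a functional parameter and may generate all $2^d-1$ shocks, and the passage to the copula lets each name run on its own clock. Removing these two freedoms is the main part of our argument.

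Section 2 sets up the model and describes its shocks. Section 3 gives the approximation rate and the exact threshold. Section 4 is an application to first-to-default contracts, Section 5 treats dependent jump processes, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 A default model with several jump processes and its shocks

We write $[d]:=\{1,\dots,d\}$ and denote the indicator vector of $A\subseteq[d]$ by $\mathbf 1_A$. Distances and closures of sets of copulas refer to the supremum norm $\|\cdot\|$. "Increasing" is meant in the weak sense.

### 2.1 The default model

Let $\mathbf J_t=(J_{1,t},\dots,J_{m,t})$ be the sum of the jumps $\mathbf x$ up to time $t$ of a Poisson random measure on $(0,\infty)\times([0,\infty)^m\setminus\{\mathbf 0\})$. Its intensity $\nu(ds,d\mathbf x)$ is arbitrary, except that $\int_{s\le t}\min\{1,|\mathbf x|\}\,d\nu$ must be finite and continuous in $t$. This is the general increasing pure-jump process with independent increments and no fixed jump times.

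Let $H=(H_{ik})\in[0,\infty)^{d\times m}$, and let $M_i$ be continuous and increasing with $M_i(0)=0$. For independent standard uniform *triggers* $U_i$, independent of $\mathbf J$, put
$$
X_{i,t}:=M_i(t)+\sum_{k=1}^mH_{ik}J_{k,t},\qquad \tau_i:=\inf\{t\ge0:e^{-X_{i,t}}\le U_i\}.\tag{1}
$$
We assume that all $\tau_i$ are almost surely finite.

Let $\mathcal D_{d,m}$ be the set of survival copulas of such vectors $(\tau_1,\dots,\tau_d)$. Let $\mathcal S_{d,m}\subseteq\mathcal D_{d,m}$ be the set obtained with independent $J_1,\dots,J_m$, that is, with $\nu$ concentrated on jumps that have one non-zero coordinate. The original construction of Hofert and Vrins is the case $m=1$, $H_{i1}=1$.

### 2.2 The joint survival function

For a jump $\mathbf x$, let $B(\mathbf x)$ be the random set which contains each $i\in[d]$ independently with probability $1-e^{-(H\mathbf x)_i}$. A *shock* is a pair $(s,B)$ with $s>0$ and $\emptyset\ne B\subseteq[d]$. The *shock measure* of the model is
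$$
\eta(ds\times\{B\}):=\int_{\mathbf x}\mathbb P(B(\mathbf x)=B)\,\nu(ds,d\mathbf x)+\sum_{i=1}^d1_{\{B=\{i\}\}}\,dM_i(s).
$$
The following representation is known, see Sun et al. (2017) and Gueye and Quintos (2025).

**Lemma 2.1.** The joint survival function $S$ of the default times satisfies
$$
-\log S(\mathbf t)=\eta\{(s,B):s\le t_i\text{ for some }i\in B\}.\tag{2}
$$

*Proof.* See A.1.

More generally, we speak of a *shock copula* for the survival copula defined by (2) whenever $\eta((0,t]\times\{B\})$ is finite and continuous in $t$ and each name is hit by shocks of infinite total mass. The choice $\eta(ds\times\{B\})=\lambda_B\,ds$ gives the *Marshall–Olkin copulas*. In that case the first default in a basket $A$ has intensity
$$
f(A):=\sum_{B:\,B\cap A\ne\emptyset}\lambda_B .
$$

**Lemma 2.2.** Suppose that two Marshall–Olkin laws satisfy $|f'(A)-f(A)|\le\theta f(A)$ for all $A$, where $\theta\le1/2$. Then their copulas are at distance at most $\theta$.

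*Proof.* See A.1.

**Example 2.3 (Working example).** Let $2\le r\le d$ and $D:=\binom{d-1}{r-1}$. Give each $r$-element set the rate $1/D$ and all other sets the rate zero. The copula and the basket intensities are
$$
K_{d,r}(\mathbf u)=\prod_{|E|=r}\min_{i\in E}u_i^{1/D},\qquad f_r(A)=\frac{\#\{E:|E|=r,\ E\cap A\neq\emptyset\}}D\ge\frac{|A|}r .
$$
For $r=2$ and ordered arguments $u_{(1)}\le\dots\le u_{(d)}$, this reads $K_{d,2}(\mathbf u)=\prod_iu_{(i)}^{(d-i)/(d-1)}$ and $f_2(A)=|A|-\binom{|A|}2/(d-1)$.

### 2.3 The shocks produced by a jump process

By using jumps of very different sizes, one process can imitate any *chain* of shocks, that is, any nested family of sets.

**Proposition 2.4.** If the sets $B$ with $|B|\ge2$ that are charged by $\eta$ can be partitioned into $m$ chains, then the shock copula of $\eta$ lies in the closure of $\mathcal S_{d,m}$.

*Proof.* See A.2.

The next lemma is a partial converse. Fix $W\subseteq[d]$ and $r\ge2$. For each $k$, rank the names in $W$ by decreasing $H_{ik}$, breaking ties by index. Call the initial segments of this ranking the *leading sets* of process $k$. We define a family $\mathcal E(W)$ of $r$-element subsets of $W$ as follows.

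- When working with $\mathcal S_{d,m}$, it consists of the leading sets of size $r$. Then $|\mathcal E(W)|\le m$.
- When working with $\mathcal D_{d,m}$, it consists of the unions of leading sets that have size $r$.

A jump can produce other sets of size $r$ only at the price of producing sets of the wrong size.

**Lemma 2.5.** For $\nu$-almost every jump $\mathbf x$, the set $B':=B(\mathbf x)\cap W$ satisfies
$$
\mathbb P\bigl(|B'|=r,\ B'\notin\mathcal E(W)\bigr)\le r\,\mathbb P\bigl(|B'|\in\{r-1,r+1\}\bigr).
$$

*Proof.* See A.3.

**Remark 2.6.** For copulas, the converse of Proposition 2.4 is false. Let $d$ be even and give the nested sets $\{1,\dots,2j\}$, $j\le d/2$, the rates $n^{-j}$. As $n\to\infty$, the copulas converge to $\prod_j\min\{u_{2j-1},u_{2j}\}$. This Marshall–Olkin copula has $d/2$ disjoint shocks, yet it lies in the closure of $\mathcal S_{d,1}$. The pairs default on different time scales, so one process serves them in turn. A lower bound has to exclude such reuse.

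## 3 Approximation properties of the copulas

### 3.1 A reduction to few shocks

If a model is close to the working example, then almost all names must share one time scale, and almost all shocks on that scale must hit exactly $r$ names. Lemma 2.5 then applies and gives the following result.

**Proposition 3.1.** Let $C$ belong to $\mathcal S_{d,m}$ or $\mathcal D_{d,m}$, and let $\|C-K_{d,r}\|\le\varepsilon$. Put $\gamma:=7000\,r^22^r\varepsilon$. There are $W\subseteq[d]$ and real functions $g_E$ such that, with $\mathcal E:=\mathcal E(W)$,
$$
\Bigl|\frac{f_r(A)}d-\sum_{E\in\mathcal E}g_E(A\cap E)\Bigr|\le\gamma\qquad\text{for all }A\subseteq[d].\tag{3}
$$

*Proof.* See A.4.

An approximation of this form needs many sets.

**Lemma 3.2.** Suppose that (3) holds for some family $\mathcal E$ of $r$-element sets, some functions $g_E$, and some $\gamma\ge0$. Fix $Q\subseteq[d]$. Let $n_i$ be the number of $r$-element sets $E\ni i$ with $E\setminus\{i\}\subseteq Q$, and let $D_i$ be the number of these that belong to $\mathcal E$. Then
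$$
\sum_{i=1}^d\frac{n_i-D_i}{\sqrt{1+D_i}}\le r(2e^2)^r\,dD\,\gamma .
$$

*Proof.* See A.5.

### 3.2 The rate of approximation

**Theorem 3.3.** There is an absolute constant $c>0$ such that, for all $2\le r\le d$ and $0\le m\le\binom dr$,
$$
c^r\Bigl(1-\frac m{\binom dr}\Bigr)\sqrt{\frac d{d+m}}\ \le\ \operatorname{dist}(K_{d,r},\mathcal S_{d,m})\ \le\ 14r^2\sqrt{\frac d{d+m}} .
$$
Moreover, $K_{d,r}$ lies in the closure of $\mathcal S_{d,m}$ if and only if $m\ge\binom dr$.

*Proof.* See A.6.

The upper bound uses only homogeneous Poisson processes, each acting on $r$ names. For fixed $r$ and $m\le\frac12\binom dr$, the functional parameters, the coefficients, and the margins therefore gain no more than a constant factor.

With polynomially many processes, no Marshall–Olkin copula is much harder than the working example. Let $\omega(d,m)$ be the supremum of $\operatorname{dist}(K,\mathcal S_{d,m})$ over all $d$-dimensional Marshall–Olkin copulas $K$.

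**Corollary 3.4.** There is an absolute constant $c'$, and for each $\kappa\ge1$ there are $c_\kappa>0$ and $d_\kappa$, such that
$$
c_\kappa\sqrt{d/m}\le\omega(d,m)\le c'\sqrt{d\log d/m}\qquad\text{for }d\ge d_\kappa,\ d\le m\le d^\kappa .
$$

*Proof.* See A.7. The upper bound rests on a theorem of Chen, Khanna and Nagda (2020).

### 3.3 The exact threshold

**Theorem 3.5.** For $d\ge3$, the following statements are equivalent.

1. $m\ge\binom d{\lfloor d/2\rfloor}$.
2. The closure of $\mathcal S_{d,m}$ contains all $d$-dimensional shock copulas.
3. The closure of $\mathcal S_{d,m}$ contains all exchangeable $d$-dimensional Marshall–Olkin copulas.

If they hold, every Marshall–Olkin copula whose $2^d-1$ rates are all positive belongs to $\mathcal S_{d,m}$ itself, with compound Poisson processes and linear $M_i$.

*Proof.* See A.7.

For example, the threshold is $252$ for ten names and $184\,756$ for twenty.

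## 4 An application to first-to-default contracts

Fix a maturity $T$. The *integrated first-to-default intensity* of a basket $A$ is
$$
g(A):=-\log\mathbb P(\tau_i>T\text{ for all }i\in A).
$$
If $\mathbf J$ has stationary increments and the $M_i$ are linear, the first default time is exponential. With continuous premium payments and a common recovery rate, the fair spread is then $g(A)/T$ times the loss given default, as in Hofert and Vrins (2013). In that case, relative errors in $g$ are relative errors in spreads. The results below do not need stationarity.

Consider a homogeneous portfolio with target values $F(|A|)$, where $F$ is increasing and concave on $\{0,\dots,d\}$ and $F(0)=0<F(1)$. Every exchangeable Marshall–Olkin law gives such an $F$. We say that a model *fits $F$ within $\varepsilon$* if
$$
|g(A)-F(|A|)|\le\varepsilon F(|A|)\qquad\text{for all }A\subseteq[d].
$$
A *Lévy-frailty model* is a model (1) in which all $X_i$ equal one Lévy subordinator.

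**Theorem 4.1.** If a model (1) with $m$ possibly dependent jump processes fits $F$ within $\varepsilon<1$, then a Lévy-frailty model fits $F$ within $4(\varepsilon+m/d)$.

*Proof.* See A.8.

Along any sequence of such portfolios, therefore, $o(d)$ jump processes can achieve a vanishing error only if one process does. For the working example, we obtain explicit constants.

**Proposition 4.2 (Working example).** Let $F(|A|)=\lambda Tf_2(A)$ with $\lambda>0$. Suppose that a model (1) with $m$ possibly dependent jump processes matches all single names exactly and fits $F$ within $\varepsilon$. Then
$$
\varepsilon\ge\frac1{20}-\frac m{3d}.
$$

*Proof.* See A.9.

With $125$ names and five jump processes, the intensity of some basket is thus wrong by more than $3.6\%$, however the model is calibrated.

## 5 Generalization to dependent jump processes

In their hierarchical extension, Hofert and Vrins also allow the jump processes to be dependent. This lowers the threshold from exponential to linear.

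**Theorem 5.1.** The closure of $\mathcal D_{d,d-1}$ contains all $d$-dimensional shock copulas. There is an absolute constant $c>0$ such that, for $d\ge2$ and $0\le m\le d-1$,
$$
c\,\frac{d-1-m}d\le\operatorname{dist}(K_{d,2},\mathcal D_{d,m})\le16\,\frac{d-1-m}d .
$$

*Proof.* See A.10.

For $m\le d-2$, the upper bound comes from giving $m$ names a process each and making the remaining names independent. No choice of $H$, $\nu$, and $M_i$ beats this by more than a constant factor.

## 6 Conclusion

For $d\ge3$, Model (1) approximates all Marshall–Olkin copulas precisely from $\binom d{\lfloor d/2\rfloor}$ independent, or $d-1$ dependent, jump processes on. Explicit exchangeable copulas attain both thresholds, and Theorems 3.3 and 5.1 quantify their approximation error. Two gaps remain. The bounds in Theorem 3.3 differ by a factor exponential in $r$, and their constants are not optimized. The bounds for the worst Marshall–Olkin copula in Corollary 3.4 differ by a factor of order $\sqrt{\log d}$. Time-dependent coefficients and dependent triggers are not covered by our lower bounds.

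## A Proofs

### A.1 Proof of Lemmas 2.1 and 2.2

Conditioning on $\mathbf J$ gives $S(\mathbf t)=\mathbb E\exp(-\sum_iX_{i,t_i})$. By the exponential formula for Poisson random measures,
$$
-\log S(\mathbf t)=\sum_iM_i(t_i)+\int\Bigl(1-\prod_{i:\,s\le t_i}e^{-(H\mathbf x)_i}\Bigr)\nu(ds,d\mathbf x).
$$
The integrand is the probability that $B(\mathbf x)$ contains some $i$ with $s\le t_i$. This proves Lemma 2.1.

For a Marshall–Olkin law, $-\log S(\mathbf t)=\int_0^\infty f(\{i:t_i>s\})\,ds$. This function is increasing and homogeneous of degree one, and the copula arises from $t_i=-\log(u_i)/f(\{i\})$. Hence $-\log C'$ lies between $\frac{1-\theta}{1+\theta}$ and $\frac{1+\theta}{1-\theta}$ times $-\log C$. Since $z\mapsto\exp(-e^z)$ has Lipschitz constant $1/e$,
$$
\|C'-C\|\le\frac1e\log\frac{1+\theta}{1-\theta}\le\theta\qquad\text{for }\theta\le1/2.\qquad\square
$$

### A.2 Proof of Proposition 2.4

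Put $M_i(t):=\eta((0,t]\times\{\{i\}\})$. For $|B|\ge2$, let $N_B$ be independent Poisson processes with mean measures $\eta(\cdot\times\{B\})$. To a chain $B_1\subset\dots\subset B_l$, assign the process $\sum_jn^{2j+1}N_{B_j}$. Its coefficient is $n^{-2j}$ on $B_j\setminus B_{j-1}$, where $B_0:=\emptyset$, and zero outside $B_l$.

A jump of $N_B$ raises $X_i$ by at least $n$ if $i\in B$ and by at most $1/n$ otherwise. The shock measure of the model is therefore
$$
\eta_n(ds\times\{B'\})=\sum_B\eta(ds\times\{B\})P_n(B,B'),\tag{4}
$$
where the matrix $P_n$ depends only on $n$ and the chains and tends to the identity. By (2), the joint and marginal survival functions converge pointwise. The limiting margins are continuous and copulas are Lipschitz with constant one in each argument, so the copulas converge uniformly. $\square$

### A.3 Proof of Lemma 2.5

We may assume $|W|\ge r$. Put $y_i:=(H\mathbf x)_i$, $o_i:=e^{y_i}-1$, and $\pi_j:=\mathbb P(|B'|=j)$. Then $\mathbb P(B'=E)=\pi_0\prod_{i\in E}o_i$ for $E\subseteq W$. Let $E^*$ consist of $r$ names of $W$ with the largest $o_i$, and put
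$$
\sigma:=\sum_{j\in W\setminus E^*}o_j,\qquad\pi^*:=\mathbb P(B'=E^*).
$$

Every $r$-element set other than $E^*$ arises from an $(r-1)$-element set by adding a name outside $E^*$. Hence $\pi_r-\pi^*\le\sigma\pi_{r-1}$. Outside any $r$-element set, the $o_j$ sum to at least $\sigma$. Hence $\sigma\pi_r\le(r+1)\pi_{r+1}$. Together, these give $(\pi_r-\pi^*)^2\le(r+1)\pi_{r-1}\pi_{r+1}$, so
$$
\pi_r-\pi^*\le\tfrac12\sqrt{r+1}\,(\pi_{r-1}+\pi_{r+1}).\tag{5}
$$
This suffices if $E^*\in\mathcal E(W)$.

Otherwise, $E^*$ is not a union of leading sets of processes $k$ with $x_k>0$; in the independent case there is only one such $k$. Thus there is an $i\in E^*$ which, for every such $k$, is preceded in ranking $k$ by some $j_k\in W\setminus E^*$. It follows that
$$
y_i\le\sum_{k:\,x_k>0}H_{j_kk}x_k\le\sum_{j\in W\setminus E^*}y_j\le\sigma .
$$
Therefore $\pi_{r+1}\ge\sigma\pi^*\ge y_i\pi^*$. Also, $\pi_{r-1}\ge\mathbb P(B'=E^*\setminus\{i\})\ge e^{-y_i}\pi^*$. Since $y+e^{-y}\ge1$, we get $\pi^*\le\pi_{r-1}+\pi_{r+1}$. Add this to (5) and use $1+\frac12\sqrt{r+1}\le r$. $\square$

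### A.4 Proof of Proposition 3.1

Let $t_i(a)$ be the first time at which the continuous function $t\mapsto-\log\mathbb P(\tau_i>t)$ reaches $a/d$. Put $V_i(a):=\{(s,B):i\in B,\ s\le t_i(a)\}$, so that $\eta(V_i(a))=a/d$. By (2),
$$
L(\mathbf a):=-\log C(e^{-a_1/d},\dots,e^{-a_d/d})=\eta\Bigl(\bigcup_iV_i(a_i)\Bigr).
$$
Since $dD=r\binom dr$, the corresponding function for $K_{d,r}$ is
$$
L_0(\mathbf a)=\frac1r\,\mathbb E\max_{i\in\Gamma}a_i,
$$
where $\Gamma$ is a uniformly distributed $r$-element set. On $[0,3]^d$, both functions are at most $3$, so $|L-L_0|\le e^3\varepsilon\le\delta:=21\varepsilon$.

*Step 1: almost all names share a time scale.* Let $t^*$ be a median of $t_1(2),\dots,t_d(2)$. Suppose that $a\in\{2,3\}$ and that $A,A'$ are disjoint sets with
$$
t_i(a)\le t^*\le t_j(a-1)\qquad\text{for all }i\in A,\ j\in A'.
$$
For $b\in\{a-1,a\}$, consider $L(a\mathbf 1_A+b\mathbf 1_{A'})-L(b\mathbf 1_{A'})$. A shock in $\bigcup_{i\in A}V_i(a)$ occurs by time $t^*$, so it avoids $\bigcup_{j\in A'}V_j(b)$ if and only if $B\cap A'=\emptyset$. The difference is therefore the same for both values of $b$. For $L_0$, its two values differ by $\mathbb P(\Gamma\text{ meets }A\text{ and }A')/r$. Looking at two randomly chosen elements of $\Gamma$, we obtain
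$$
\frac{2|A||A'|}{d^2}\le\mathbb P(\Gamma\text{ meets }A\text{ and }A')\le4r\delta .
$$
We apply this twice:

- with $a=3$, $A=\{i:t_i(3)<t^*\}$, and $A'=\{j:t_j(2)\ge t^*\}$, where $|A'|\ge d/2$;
- with $a=2$, $A=\{i:t_i(2)\le t^*\}$, and $A'=\{j:t_j(1)>t^*\}$, where $|A|\ge d/2$.

It follows that
$$
W:=\{i:t_i(1)\le t^*\le t_i(3)\}
$$
omits at most $8r\delta d$ names. Let $L_W(\mathbf a):=\eta(\bigcup_{i\in W}V_i(a_i))$. Each omitted name contributes at most $3/d$, so $|L_W-L_0|\le\delta':=25r\delta$ on $[0,3]^d$.

*Step 2: almost all shocks have size $r$.* For a shock, let $n$ be the number of $i\in W$ for which it lies in $V_i(3)$. Then
$$
\int n\,d\eta\le3,\qquad\eta(n\ge1)\le\frac3r+\delta',\qquad\int(1-2^{-n})\,d\eta\ge\frac3r(1-2^{-r})-\delta'.
$$
The second inequality compares $L_W$ and $L_0$ at $3\mathbf 1_{[d]}$. The third compares their averages over the points $3\mathbf 1_A$, $A\subseteq[d]$. Now consider
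$$
\varphi(n):=2^{r-n}-1+\tfrac34(n-r)=\bigl(2^r-1-\tfrac34r\bigr)+\tfrac34n-2^r(1-2^{-n}).
$$
This function is convex, with $\varphi(r)=0$ and $\varphi(r\pm1)=1/4$. So $\varphi\ge1/4$ at all integers other than $r$. As $0\le2^r-1-\frac34r\le2^r$, the three inequalities give $\int_{n\ge1}\varphi(n)\,d\eta\le\frac3r\varphi(r)+2^{r+1}\delta'$. Hence
$$
\eta(n\notin\{0,r\})\le2^{r+3}\delta'.\tag{6}
$$

*Step 3: almost all early shocks belong to $\mathcal E(W)$.* For $s\le t^*$, we have $n=|B\cap W|$ by the definition of $W$. Integrate Lemma 2.5 with respect to $\nu$ over $s\le t^*$. The functions $M_i$ produce only singletons, and $r-1\ge1$, so (6) yields
$$
\eta\bigl(s\le t^*,\ B\cap W\notin\mathcal E(W)\cup\{\emptyset\}\bigr)\le(r+1)2^{r+3}\delta'.
$$
Define
$$
g_E(A\cap E):=\eta\Bigl(\{B\cap W=E\}\cap\bigcup_{i\in A\cap E}V_i(1)\Bigr).
$$
For $i\in W$, every shock in $V_i(1)$ occurs by time $t^*$. Thus
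$$
0\le L_W(\mathbf 1_A)-\sum_{E\in\mathcal E(W)}g_E(A\cap E)\le(r+1)2^{r+3}\delta'.
$$
Since $L_0(\mathbf 1_A)=f_r(A)/d$, the error in (3) is at most $(1+(r+1)2^{r+3})\cdot525r\varepsilon\le7000\,r^22^r\varepsilon$. $\square$

### A.5 Proof of Lemma 3.2

We combine polarization with a mixed-norm estimate, a method going back to Littlewood (1930) and Bohnenblust and Hille (1931). We use the following inequality (O'Donnell, 2014, Theorem 9.22): a polynomial $h$ of degree at most $k$ in independent uniform signs satisfies $(\mathbb Eh^2)^{1/2}\le e^k\,\mathbb E|h|$.

Encode $A$ by $\xi_i=-1$ for $i\in A$ and $\xi_i=1$ otherwise. Then
$$
\frac{f_r(A)}d=\frac1{dD}\sum_{|E|=r}\Bigl(1-\prod_{i\in E}\frac{1+\xi_i}2\Bigr).
$$
The difference in (3) is thus a multilinear polynomial $\Delta(\boldsymbol\xi)$ of degree at most $r$, and $|\Delta|\le\gamma$ on $[-1,1]^d$ by multilinearity. For $|E|=r$, let $c_E$ be its coefficient of $\prod_{i\in E}\xi_i$. If $E\notin\mathcal E$, then $c_E=-2^{-r}/(dD)$. Put
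$$
h_i(\boldsymbol\xi):=\sum_{|E|=r,\ E\ni i}c_E\prod_{j\in E\setminus\{i\}}\xi_j .
$$

For $\boldsymbol\zeta,\boldsymbol\xi\in[-1,1]^d$ and independent uniform signs $\sigma_1,\dots,\sigma_r$,
$$
\mathbb E\Bigl[\sigma_1\cdots\sigma_r\,\Delta\Bigl(\frac{\sigma_1\boldsymbol\zeta+(\sigma_2+\dots+\sigma_r)\boldsymbol\xi}r\Bigr)\Bigr]=\frac{(r-1)!}{r^r}\sum_i\zeta_ih_i(\boldsymbol\xi),
$$
because only the terms of $\Delta$ containing each $\sigma_l$ exactly once survive. Choosing $\zeta_i$ as the sign of $h_i(\boldsymbol\xi)$ gives
$$
\sum_i|h_i(\boldsymbol\xi)|\le\frac{r^r}{(r-1)!}\gamma\le re^r\gamma.\tag{7}
$$

Now let $\boldsymbol\xi$ have independent uniform signs on $Q$ and zeros elsewhere. The $n_i$ coefficients $c_E$ with $i\in E$ and $E\setminus\{i\}\subseteq Q$ have sum $h_i(\mathbf 1_Q)$ and sum of squares $\mathbb Eh_i(\boldsymbol\xi)^2$. Apply the Cauchy–Schwarz inequality to the $D_i$ of them with $E\in\mathcal E$. This gives
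$$
\frac{n_i-D_i}{2^rdD}\le|h_i(\mathbf 1_Q)|+\sqrt{D_i\,\mathbb Eh_i(\boldsymbol\xi)^2}\le\sqrt{1+D_i}\,\bigl(|h_i(\mathbf 1_Q)|+e^{r-1}\mathbb E|h_i(\boldsymbol\xi)|\bigr).
$$
Divide by $\sqrt{1+D_i}$, sum over $i$, and use (7) and $1+e^{r-1}\le e^r$. $\square$

### A.6 Proof of Theorem 3.3

*Lower bound.* Let $C\in\mathcal S_{d,m}$ and $\varepsilon:=\|C-K_{d,r}\|$. Apply Proposition 3.1 and then Lemma 3.2 with $Q=[d]$, so that $n_i=D$. Since $|\mathcal E|\le m$, the mean of the $D_i$ is at most $rm/d$. The function
$$
z\mapsto\frac{D-z}{\sqrt{1+z}}=\frac{D+1}{\sqrt{1+z}}-\sqrt{1+z}
$$
is convex and decreasing on $[0,\infty)$. Jensen's inequality and $dD=r\binom dr$ give
$$
\frac{1-m/\binom dr}{\sqrt{1+rm/d}}\le7000\,r^3(4e^2)^r\varepsilon .
$$
As $1+rm/d\le r(d+m)/d$, the lower bound follows. It is positive for $m<\binom dr$. For $m\ge\binom dr$, the distance is zero by Proposition 2.4.

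*Upper bound.* We use a random regular hypergraph and a martingale estimate, as is customary for cuts in random regular graphs; compare Chen, Shi and Trevisan (2020). We may assume that the claimed bound is less than one. Then $n:=\lfloor m/d\rfloor\ge1$ and $3nd\ge d+m$, so
$$
\theta:=4r^2/\sqrt n\le7r^2\sqrt{d/(d+m)}<1/2 .
$$

Arrange the names on a cycle of $d$ sites in $n$ independent, uniformly random ways. Give each of the $nd$ windows of $r$ consecutive names the rate $1/(nr)$. Fix $A$ with $|A|=k\ge1$, and let $Z$ count the windows meeting $A$. The basket intensity is $f'(A)=Z/(nr)$, and its mean is $f_r(A)$.

Reveal the $nk$ sites of the names in $A$ one at a time, and consider the Doob martingale of $Z$. Condition on the past, let $p$ be the next site, and let $p'$ be an independent copy of it. Exchanging the contents of the sites $p$ and $p'$ produces a uniform completion in which the next site is $p'$. Let $Z'$ be the count after this exchange.

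The set of sites occupied by $A$ either stays the same or has $p$ replaced by $p'$. Hence $|Z-Z'|\le r$. Moreover, $Z=Z'$ unless $p$ or $p'$ shares a window with one of the other $k-1$ occupied sites. Given these sites, at most $2rk$ sites have this property, and each of $p,p'$ is uniform on at least $d-k+1$ sites. Thus $\mathbb P(Z\ne Z')\le8rk/d$ for $k\le d/2$, and this bound is trivial for larger $k$. The martingale increments are therefore bounded by $r$, and their conditional variances are at most $\frac12\mathbb E(Z-Z')^2\le4r^3k/d$. These variances sum to at most $v:=4nr^3k^2/d$.

For such a martingale, Freedman (1975, Theorem 1.6) gives
$$
\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\bigl(-vr^{-2}\chi(rt/v)\bigr),
$$
where $\chi(u):=(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$. For $t:=4r^2k\sqrt n$, the right-hand side is at most
$$
2\Bigl(1+\frac d{k\sqrt n}\Bigr)^{-2rk\sqrt n}\le2\Bigl(1+\frac dk\Bigr)^{-4k}
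$$
by Bernoulli's inequality. There are at most $(ed/k)^k$ sets of size $k$, and $y(1+y)^{-4}\le1/16$ for $y\ge1$. The failure probabilities thus sum to at most $2\sum_{k\ge1}(e/16)^k<1$.

For some outcome, therefore, $|f'(A)-f_r(A)|\le4r|A|/\sqrt n\le\theta f_r(A)$ for all $A$. This Marshall–Olkin law charges at most $nd\le m$ sets. Lemma 2.2 and Proposition 2.4 complete the proof. $\square$

### A.7 Proof of Corollary 3.4 and Theorem 3.5

For the lower bound in the corollary, use Theorem 3.3 with $r:=\lfloor\kappa\rfloor+1$. For large $d$, we have $\binom dr\ge2d^\kappa$.

For the upper bound, we use Theorem 1 of Chen, Khanna and Nagda (2020). It states that, for $0<\theta<1$, every weighted hypergraph on $N$ vertices has a reweighted subhypergraph with $O(N\log N/\theta^2)$ edges which preserves all cut weights within a factor $1\pm\theta$. Apply it on $\{0,\dots,d\}$ to the edges $B\cup\{0\}$ with weights $\lambda_B$. The cut defined by $A\subseteq[d]$ has weight $f(A)$. Choose $\theta$ of order $\sqrt{d\log d/m}$ so that at most $m$ edges remain. If $\theta\le1/2$, apply Lemma 2.2 and Proposition 2.4; otherwise the bound is trivial.

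In Theorem 3.5, the largest antichain of subsets of $[d]$ has $\binom d{\lfloor d/2\rfloor}$ members (Sperner, 1928). The subsets can therefore be partitioned into that many chains (Dilworth, 1950), and Proposition 2.4 shows that (1) implies (2). Clearly (2) implies (3). Theorem 3.3 with $r=\lceil d/2\rceil\ge2$ shows that (3) implies (1).

Finally, let the row vector $\boldsymbol\lambda$ of rates be strictly positive. For large $n$, the matrix $P_n$ in Equation (4) is invertible and $\boldsymbol\lambda P_n^{-1}$ is strictly positive. The construction of A.2 with the rates $\boldsymbol\lambda P_n^{-1}$ then has shock rates exactly $\boldsymbol\lambda$. $\square$

### A.8 Proof of Theorem 4.1

Put $\nu_T:=\nu((0,T]\times\cdot)$, $q_i:=e^{-(H\mathbf x)_i}$, $p_i:=1-q_i$, and $p^*:=\max_ip_i$. By A.1,
$$
g(A)=\sum_{i\in A}M_i(T)+\int\Bigl(1-\prod_{i\in A}q_i\Bigr)d\nu_T.\tag{8}
$$
For each process, choose a name with the largest coefficient, and let $R$ be the set of these names. Then $|R|\le m$ and $(H\mathbf x)_i\le\sum_{j\in R}(H\mathbf x)_j$ for all $i$. Hence
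$$
p^*\le1-\prod_{j\in R}q_j.\tag{9}
$$

Let $\bar q$ and $\bar M$ be the means of the $q_i$ and of the $M_i(T)$, and put
$$
\psi(k):=k\bar M+\int(1-\bar q^{\,k})\,d\nu_T .
$$
Then $\psi/T$ is the Laplace exponent of a Lévy subordinator with jumps $-\log\bar q$. The associated Lévy-frailty model has integrated intensities $\psi(|A|)$. Let $\bar g(k)$ be the mean of $g(A)$ over $|A|=k$. Since $|\bar g-F|\le\varepsilon F$, it suffices to prove
$$
0\le\bar g(k)-\psi(k)\le(3\varepsilon+4m/d)F(k),\qquad1\le k\le d.\tag{10}
$$

Let $I_1,\dots,I_d$ be a uniformly random ordering of the names, and put $\beta_j:=\mathbb E\prod_{l\le j}q_{I_l}$. Then $\bar g(k)-\psi(k)=\int(\bar q^{\,k}-\beta_k)\,d\nu_T$. For $1\le j<d$, distinguish whether an additional, independent uniform index lies among $I_1,\dots,I_j$. By symmetry, this gives
$$
\bar q\beta_j-\beta_{j+1}=\frac jd\,\mathbb E\Bigl[(q_{I_j}^2-q_{I_j}q_{I_{j+1}})\prod_{l<j}q_{I_l}\Bigr]=\frac j{2d}\,\mathbb E\Bigl[(p_{I_j}-p_{I_{j+1}})^2\prod_{l<j}q_{I_l}\Bigr].
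$$
As $(p_i-p_{i'})^2\le p^*(p_i+p_{i'})$, this quantity lies between $0$ and $\frac jdp^*(\beta_{j-1}-\beta_j)$. Now $\bar q^{\,k}-\beta_k=\sum_{j=1}^{k-1}\bar q^{\,k-1-j}(\bar q\beta_j-\beta_{j+1})$, so summation by parts yields
$$
0\le\bar q^{\,k}-\beta_k\le\frac{p^*}d\sum_{j=0}^{k-1}(\beta_j-\beta_k).\tag{11}
$$

If $k\le m$, the right-hand side of (11) is at most $\frac md(1-\beta_k)$. Its integral is at most $\frac md\bar g(k)\le\frac{2m}dF(k)$, which proves (10).

Now let $k>m$. Extend $F$ by $0$ to the left of $0$ and by $F(d)$ to the right of $d$. By concavity, $F(l)\le2F(k)$ for $l\le2k$. For $|A|=j<k$, (8) and (9) give
$$
\int p^*\prod_{i\in A}q_i\,d\nu_T\le g(A\cup R)-g(A\setminus R)\le F(j+m)-F(j-m)+3\varepsilon F(k).
$$
Averaging over $A$ gives the same bound for $\int p^*\beta_j\,d\nu_T$. The sum of $F(j+m)-F(j-m)$ over $0\le j<k$ telescopes to at most $2m\cdot2F(k)$. Hence the integral of (11) is at most $(4m+3\varepsilon k)F(k)/d$, which proves (10). $\square$

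### A.9 Proof of Proposition 4.2

We keep the notation of A.8 and divide (8) by $\lambda T$, so that $g(\{i\})=1$. Put $\Sigma:=\sum_ip_i$. Then $\sum_iM_i(T)+\int\Sigma\,d\nu_T=d$. By (9), $\int p^*\,d\nu_T\le|R|\le m$.

Let $A$ be a uniformly distributed subset of $[d]$, and put $\Phi:=\frac52\mathbb Eg(A)-g([d])$. Since $\mathbb Ef_2(A)=3d/8$ and $f_2([d])=d/2$,
$$
\Phi\ge(7-23\varepsilon)d/16.\tag{12}
$$

For an upper bound, put $w:=e^{-\Sigma/2}$. We have $\prod_i(1-p_i)\le w^2$. From $1-a\ge e^{-a}(1-a^2)$ on $[0,1]$, we also get
$$
\prod_i(1-p_i/2)\ge w\Bigl(1-\frac14\sum_ip_i^2\Bigr)\ge w-\frac{p^*}{2e}.
$$
Therefore
$$
\Phi\le\frac14\sum_iM_i(T)+\int\Bigl(\frac{3-5w+2w^2}2+\frac{5p^*}{4e}\Bigr)d\nu_T .
$$
The function $1.45z-3+5e^{-z}-2e^{-2z}$ is non-negative on $[0,\infty)$. Indeed, it vanishes at $0$ and tends to infinity. Its only interior local minimum is at $e^{-z}=(5-\sqrt{1.8})/8$, where its value exceeds $0.002$. Taking $z=\Sigma/2$ gives $\Phi\le0.3625\,d+0.46\,m$. Together with (12),
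$$
\varepsilon\ge\frac{0.075-0.46\,m/d}{1.4375}\ge\frac1{20}-\frac m{3d}.\qquad\square
$$

### A.10 Proof of Theorem 5.1

*Closure.* Take $M_i$ and $N_B$ as in A.2. For $k\le d-1$, put $H_{kk}:=1$ and $H_{dk}:=n^{-2}$, and let all other coefficients be zero. At a jump of $N_B$, let $\mathbf J$ jump by $n\mathbf 1_B$ if $d\notin B$, and by $n^3\mathbf 1_{B\setminus\{d\}}$ if $d\in B$. Since $|B|\ge2$, this raises $X_i$ by at least $n$ for $i\in B$ and by at most $d/n$ otherwise. The copulas converge as in A.2. From now on, let $m\le d-2$.

*Upper bound.* In the working example, replace each pair not contained in $[m]$ by two singleton shocks of the same rate. This increases $f_2(A)$ by at most
$$
\frac{(d-m)|A|}{d-1}\le\theta f_2(A),\qquad\theta:=\frac{8(d-1-m)}d .
$$
The new copula lies in the closure of $\mathcal D_{d,m}$: use $H_{kk}=1$ for $k\le m$, no other non-zero coefficients, and jumps $n\mathbf 1_B$. If $\theta\le1/2$, Lemma 2.2 applies. Otherwise, the claimed bound $2\theta$ exceeds one.

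*Lower bound.* Let $C\in\mathcal D_{d,m}$ and $\varepsilon:=\|C-K_{d,2}\|$, and take $W$ from Proposition 3.1. Choose a set $R\subseteq[d]$ of size $\rho:=\max\{m,\lceil d/2\rceil\}$ which contains the first name of each ranking of $W$, and put $Q:=[d]\setminus R$.

A pair in $\mathcal E(W)$ either consists of two first names or is itself a leading set. So at most $m$ of these pairs meet $Q$. In Lemma 3.2, we thus have $n_i=d-\rho$ for $i\in R$, and $\sum_{i\in R}D_i\le m\le\rho$. Drop the non-negative terms with $i\notin R$ and apply Jensen's inequality as in A.6. This gives
$$
\frac{\rho(d-\rho)-m}{\sqrt2}\le c''d^2\varepsilon
$$
with an absolute constant $c''$.

If $\rho=m$, the numerator equals $m(d-1-m)\ge d(d-1-m)/2$. Otherwise, $m\le\rho-1$ and $\rho=\lceil d/2\rceil$, so the numerator is at least $(d-1)^2/4\ge d(d-1-m)/8$. In both cases, $\varepsilon\ge c(d-1-m)/d$ with an absolute constant $c>0$. $\square$

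## References

Alon, N. (1997). On the edge-expansion of graphs. *Combin. Probab. Comput.* 6, 145–152.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P. and Zhang, Q. (2016). On sketching quadratic forms. *Proc. ITCS*. arXiv:1511.06099.

Bohnenblust, H. F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. *Ann. of Math.* 32, 600–622.

Brigo, D., Mai, J.-F. and Scherer, M. (2013). Consistent iterated simulation of multi-variate default times: a Markovian indicators characterization. arXiv:1306.0887.

Chen, A., Shi, J. and Trevisan, L. (2020). Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification. arXiv:2008.05648.

Chen, Y., Khanna, S. and Nagda, A. (2020). Near-linear size hypergraph cut sparsifiers. *Proc. FOCS*. arXiv:2009.04992.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 161–166.

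Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Gueye, D. and Quintos, A. (2025). A multivariate generalized Cox model for dependent and simultaneous default times. arXiv:2508.05022.

Hofert, M. and Vrins, F. (2013). Sibuya copulas. *J. Multivariate Anal.* 114, 318–337. arXiv:1008.2292.

Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1, 164–174.

Mai, J.-F. (2010). *Extendibility of Marshall–Olkin distributions via Lévy subordinators and an application to portfolio credit risk*. Dissertation, Technische Universität München.

Mai, J.-F., Schenk, S. and Scherer, M. (2016). Exchangeable exogenous shock models. *Bernoulli* 22, 1278–1299.

Mai, J.-F. and Scherer, M. (2009). Lévy-frailty copulas. *J. Multivariate Anal.* 100, 1567–1585.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

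O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* 27, 544–548.

Sun, Y., Mendoza-Arriaga, R. and Linetsky, V. (2017). Marshall–Olkin distributions, subordinators, efficient simulation, and applications to credit risk. *Adv. in Appl. Probab.* 49, 481–514.
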